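# Non-Parametric Estimation of the Diffusion Coefficient of a Branching Diffusion with Immigration from Undated Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stationary subcritical branching diffusions with immigration in $\mathbb R^d$ in which a dying particle leaves zero or two offspring at its position of death. The data are $N$ independent snapshots of the particle positions in a ball $D$, without labels, pedigree or observation times. We assume that near $\overline D$ the motion is elliptic and the birth rate is positive. We also assume that the birth rate, the immigration density and the coefficients of the forward equation have non-integer Hölder regularity $r>2d+7$ there. We prove that the law of a snapshot determines the diffusion matrix on $D$ up to one constant factor, although all other coefficients are unknown. We construct a pointwise estimator of the normalised diffusion matrix which converges at the rate $N^{-r/(2r+d+4)}$ in every such model. No estimator achieves a larger exponent in all of them.

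## Introduction

In a *branching diffusion with immigration* (BDI), finitely many particles follow independent solutions of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .$$

In the version treated here, a particle at $z\in\mathbb R^d$ disappears at rate $q_0(z)$ and splits into two particles at $z$ at rate $q_2(z)$. Immigrants arrive with intensity $\nu(dz)\,dt$. This is the reproduction mechanism of [12] and [15]. We write $m$ for the invariant probability on the configuration space, and our target is $a:=\sigma\sigma^\top$.

Estimation of $a$ for a BDI was studied by Brandt [3], by Berg [2], and by Hammer, Höpfner and Berg [10]. These authors observe the process at times $i\Delta$ with $\Delta\to0$. They match the particles of successive configurations and then regress on squared increments. Berg works in Hammer's framework [9], where offspring are scattered, because local branching makes the invariant density singular where two particles meet [12]. The paper [10] admits local branching as well.

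We ask how much of this temporal information is needed. Under local binary branching, it is needed only to fix the unit of time. The singularities just mentioned are the reason why the rest of $a$ can be recovered from $m$.

For a single diffusion this is impossible, since every $a$ is compatible with a given invariant density. Low-frequency estimators therefore use pairs of consecutive observations [7]. The limits of inference from stationary populations are discussed in [21] and [8]. Positive results add structure, such as a linear drift with non-Gaussian noise [17], a causal ordering of the coordinates [19], spatially homogeneous linear dynamics [18], or measured ages [16]. Closest in spirit are the cumulant equations of [17] and the use of correlations between relatives in [14], where the state space is finite and the pedigree is known. In our setting all coefficients are unknown functions, the motion need not be reversible, and only positions are seen.

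Section 1 contains the assumptions. In Section 2, we compute the leading singularities of the second and third factorial cumulants of $m$. In Section 3, we deduce that these cumulants determine $a$ up to a constant, see Theorem 3.1, and we turn this statement into a linear reconstruction formula.

Section 4 contains the main result. Fix distinct points $x,x_*$ of the observed ball and put

$$\vartheta:=\frac{a(x)}{\operatorname{tr}a(x_*)} .$$

Under Assumptions 1.1 and 1.2 (subcriticality, ellipticity, positive birth rate, regularity $r>2d+7$), a convex minimum contrast estimator based on $N$ independent snapshots satisfies

$$|\hat\vartheta_N-\vartheta|=\mathcal O_{\mathbf P}\big(N^{-\frac r{2r+d+4}}\big),$$

see Theorem 4.2. Up to a logarithm, the same holds for shuffled frames of one stationary trajectory, taken at unknown times whose gaps are bounded below. For independent snapshots, Theorem 4.3 shows that no estimator has a larger exponent in every model of the class. This lower bound rests on a perturbation of $a$ whose leading effect on pairs of siblings cancels exactly.

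## 1 The Model

### 1.1 Assumptions and Notation

**Assumption 1.1 (Motion, Branching and Immigration)**
*The coefficients $b,\sigma$ are Lipschitz continuous on $\mathbb R^d$. The rates $q_0,q_2\ge0$ are bounded and measurable, $q_0+q_2$ is bounded away from zero, and $\nu$ is a finite measure. There are $C,c>0$ such that, from any starting point, one particle has at most $Ce^{-ct}$ expected descendants at time $t$.* ◊

Then $m$ exists and is unique, and the number of particles has moments of all orders under $m$, see [10, Lemma 1.2.5 and Theorem 2.1.3]. The expectation semigroup has the generator

$$A=\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla+q_2-q_0 .$$

We write its formal adjoint as

$$A^*=\sum_{|\mu|\le2}\alpha_\mu\partial^\mu .$$

The second-order part of $A^*$ is again $\frac12\sum a_{ij}\partial_i\partial_j$. Throughout, $D$ is an open ball and $r>2d+7$ is not an integer.

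**Assumption 1.2 (Regularity on the Observed Ball)**
*On a neighbourhood $D'$ of $\overline D$, the matrix $a$ is positive definite, $q_2>0$, and $\nu$ has a density. This density, $q_2$ and all $\alpha_\mu$ belong to $C^r(D')$. Under $m$, the ball $D$ is occupied with positive probability.* ◊

The regularity holds, for instance, if $a\in C^{r+2}$, $b\in C^{r+1}$ and $q_0,q_2,\nu\in C^r$. A *snapshot* is the restriction to $D$ of a point measure with law $m$. The Laplacian is denoted by $\nabla^2$.

**Remark 1.3**

1. Multiplying $a,b,q_0,q_2,\nu$ by one constant leaves $m$ unchanged. Some normalisation of $a$ is therefore unavoidable.
2. Births are essential. Let $q_2=0$ and $q_0=1$, and let the motion leave $\nu$ invariant. Then $m$ is the Poisson law with intensity $\nu$, whatever $a$ is.
3. The drift need not be identifiable. Take $d=2$, $a=I$, constant rates and a radial $\nu$. Then $m$ is the same for all drifts $b(z)=\lambda(-z_2,z_1)$, $\lambda\in\mathbb R$. Our results include such models. ◊

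### 1.2 Equations for the Invariant Measure

Let $m_n$ be the factorial moment measures of $m$, with $m_0=1$. The factorial cumulant measures $c_n$ are defined by

$$m_n=\sum_{\mathcal P}\bigotimes_{I\in\mathcal P}c_{|I|},\tag{1.1}$$

where $\mathcal P$ runs through the partitions of $\{1,\dots,n\}$. For $\mathbf z=(z_1,\dots,z_n)$, let $\mathbf z^{-j}$ be the tuple without $z_j$. Let $D^n_{\ne}$ be the set of tuples of distinct points of $D$.

**Proposition 1.4**
*Grant Assumptions 1.1 and 1.2. In the sense of distributions on $(D')^n$,*

$$\sum_{i=1}^nA^*_{z_i}c_n=-S_n,\tag{1.2}$$

*where $S_1=\nu$ and $S_n=2\sum_{i<j}q_2(z_i)\,\delta(z_i-z_j)\,c_{n-1}(\mathbf z^{-j})$ for $n\ge2$.*

**Proof**
For $g\in C_c^\infty(D')$, consider the formal power series

$$Z(g)=\int\prod_i(1+g(z_i))\,m(d\mathbf z)=\sum_n\frac{m_n(g^{\otimes n})}{n!}.$$

All moments are finite, so Dynkin's formula applies to each homogeneous part of the product. Stationarity gives

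$$Z'(g)[Ag+q_2g^2]+\nu(g)Z(g)=0 .$$

Divide by $Z(g)$ and use $\log Z(g)=\sum_{n\ge1}c_n(g^{\otimes n})/n!$. Comparing the terms of degree $n$ and polarising yields (1.2). □

## 2 Properties of the Invariant Measure

Assumptions 1.1 and 1.2 are in force in this section and the next.

### 2.1 Regularity along the Diagonal

Put $C_n(z,y):=c_n(z,z+y_2,\dots,z+y_n)$, where $y=(y_2,\dots,y_n)$.

**Lemma 2.1**

1. *Each $c_n$ has a density on $(D')^n$. Locally, $z\mapsto C_n(z,\cdot)$ is a $C^6$ map into $L^1$.*
2. *For Borel sets $B\subset D$, we have $m_n(B\times D^{n-1})\le C|B|$, with $C$ depending on $n$.*
3. *The functions $c_n$ and $m_n$ belong to $C^{r+2}_{\rm loc}(D^n_{\ne})$, and $c_1>0$ on $D$.*

**Proof**
We use interior elliptic regularity in the following form, which follows from the $L^p$ theory of [6, Chapter 9] by duality and interpolation. Let $P$ be elliptic of second order with $C^3$ coefficients, and let $1<p<\infty$. If $U$ and $PU$ belong to $W^{-1,p}_{\rm loc}$, then $U\in W^{1,p}_{\rm loc}$. For $p$ close to $1$, locally finite measures belong to $W^{-1,p}_{\rm loc}$.

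Let $P=\sum_iA^*_{z_i}$ and $\tau=\sum_i\nabla_{z_i}$. We show that $\tau^\mu c_n\in W^{1,p}_{\rm loc}$ for $|\mu|\le d+6$, by induction on $n$ and then on $|\mu|$. Since $\tau$ is tangent to every diagonal, $\tau^\mu S_n$ is a measure by the statement for $n-1$. The commutator $[P,\tau^\mu]c_n$ consists of second-order operators with $C^1$ coefficients applied to $\tau^{\mu'}c_n$ with $|\mu'|<|\mu|$. Hence $P\tau^\mu c_n\in W^{-1,p}_{\rm loc}$, which completes the induction.

In the coordinates $(z,y)$ we have $\tau=\nabla_z$. The embedding $W^{d,1}\subset C^0$ in $d$ variables also holds for $L^1$-valued functions, and this gives 1. Statement 2 follows from 1, compactness and (1.1).

Statement 3 follows from Schauder's estimates, because $S_n$ vanishes on $D^n_{\ne}$ for $n\ge2$. Positivity follows from $c_1\ge0$, $A^*c_1\le0$ and the strong maximum principle. □

### 2.2 The Leading Singularities

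Fix $z_0\in D$ and $n\in\{2,3\}$. Let $\zeta=(\xi_2,\dots,\xi_n)$ be dual to $y$, and put

$$\xi_1:=-\xi_2-\dots-\xi_n,\qquad |\xi|_a^2:=\xi^\top a(z_0)\xi,\qquad\Omega_n:=\{\zeta:\xi_i\ne0\text{ for }1\le i\le n\}.$$

For a distribution $U$ near $y=0$, let $\widehat U$ be its Fourier transform after multiplication by a smooth cut-off which equals $1$ near $0$. We write $U\in O_k$ if

$$\int\widehat U(\zeta/\varepsilon)\,\phi(\zeta)\,d\zeta=\mathcal O(\varepsilon^k),\quad\text{as }\varepsilon\to0,\quad\text{for all }\phi\in C_c^\infty(\Omega_n).\tag{2.1}$$

We say that $U$ has *symbol $w$ at order $k$* if this integral equals $\varepsilon^k\int w\phi+\mathcal O(\varepsilon^{k+1})$. The integral tests $U$ against $\hat\phi(y/\varepsilon)$. So the choice of cut-off is irrelevant, and finite measures lie in $O_0$.

A derivative lowers the order by one and multiplies the symbol by $i\zeta$. Multiplication by $y$ raises the order by one and acts on the symbol as $i\nabla_\zeta$. If $U\in L^1\cap O_k$ and $g\in C^l$, $l\ge2$, vanishes to order $j$ at $0$, then

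$$g\,\partial^\beta U\in O_{\min(k+j,\,l)-|\beta|},\qquad|\beta|\le2 .\tag{2.2}$$

Indeed, the Taylor polynomial of $g$ of degree $l-1$ is covered by the two preceding rules. The remainder $\tilde g$ satisfies $\sup|\partial^\beta(\tilde g\,\hat\phi(\cdot/\varepsilon))|=\mathcal O(\varepsilon^{l-|\beta|})$.

**Proposition 2.2**
*Let $U_\mu:=\partial_z^\mu C_n(z_0,\cdot)$ for $|\mu|\le6$. Then $U_\mu\in O_k$ whenever $k\le2n-2$ and $k+|\mu|\le5$. Moreover, $U_0$ has symbol $w_n$ at order $2n-2$, where*

$$w_2=\frac{2q_2c_1(z_0)}{|\xi_2|_a^2},\qquad w_3=8q_2^2c_1(z_0)\,\frac{\sum_{i=1}^3|\xi_i|_a^{-2}}{\sum_{i=1}^3|\xi_i|_a^{2}} .$$

*Here $q_2$ is also evaluated at $z_0$.*

**Proof**
We treat $n=2$ first and $n=3$ afterwards. The sources are $S_2=2q_2(z)c_1(z)\delta(y_2)$ and

$$S_3=2q_2(z)\big[\delta(y_2)C_2(z,y_3)+\delta(y_3)C_2(z,y_2)\big]+2q_2(z+y_2)\,\delta(y_2-y_3)\,C_2(z,y_2).$$

The Fourier transforms of the three terms of $S_3$ depend only on $\xi_3$, $\xi_2$ and $\xi_1$, respectively. In both cases we therefore have $\partial_z^\mu S_n(z_0,\cdot)\in O_{k-2}$ for the stated pairs $(k,\mu)$. For $n=3$ this uses the result for $n=2$. At order $2n-4$, the symbol of $S_n(z_0,\cdot)$ is $2q_2c_1$ for $n=2$ and $4q_2^2c_1\sum_i|\xi_i|_a^{-2}$ for $n=3$.

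Insert $\nabla_{z_1}=\nabla_z-\sum_j\nabla_{y_j}$ and $\nabla_{z_j}=\nabla_{y_j}$ into (1.2). Apply $\partial_z^\mu$ with $|\mu|\le4$ and set $z=z_0$. This gives

$$P_0U_\mu=-\partial_z^\mu S_n(z_0,\cdot)+\sum g\,\partial_y^\beta U_{\mu'} ,\tag{2.3}$$

where $P_0$ is the Fourier multiplier $-\frac12\sum_i|\xi_i|_a^2$. In each term of the sum, $g\in C^5$, $|\beta|\le2$ and $|\mu'|\le|\mu|+2-|\beta|$. If $|\beta|=2$, then either $|\mu'|<|\mu|$, or $\mu'=\mu$ and $g(0)=0$.

We use induction on $k$ and, for fixed $k$, on $|\mu|$. The case $k\le0$ is Lemma 2.1. For $k\ge1$, the induction hypothesis and (2.2) put the right side of (2.3) in $O_{k-2}$. Division by the multiplier gives $U_\mu\in O_k$.

Finally, take $\mu=0$. The bounds just proved put the sum in (2.3) in $O_{2n-3}$. Division by the multiplier now gives $w_n$. □

The next device discards everything that is supported on the diagonals. For $e\in\mathbb R^d$, put

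$$\Pi_2:=(e\cdot\nabla_{\xi_2})^3,\qquad\Pi_3:=(e\cdot\nabla_{\xi_2})^3(e\cdot\nabla_{\xi_3})^3\big(e\cdot(\nabla_{\xi_2}-\nabla_{\xi_3})\big)^3 .$$

Let $R$ be a distribution of order at most two which vanishes wherever $0,y_2,\dots,y_n$ are distinct. By [13, Theorem 2.3.3], it is annihilated by $(e\cdot y_2)^3$ if $n=2$, and by $(e\cdot y_2)^3(e\cdot y_3)^3(e\cdot(y_2-y_3))^3$ if $n=3$. Hence

$$R\text{ has symbol }w\text{ at some order}\quad\Longrightarrow\quad\Pi_nw=0\text{ on }\Omega_n .\tag{2.4}$$

We evaluate this at collinear frequencies $\xi_i=t_ie$ with $e\ne0$. For $n=3$ we have $t_1=-t_2-t_3$, and $\Pi_3$ becomes $\partial_2^3\partial_3^3(\partial_2-\partial_3)^3$, where $\partial_j=\partial/\partial t_j$. Since $\sum_{i<j}t_i^2t_j^2=\frac14(\sum_it_i^2)^2$, the symbol $w_3$ becomes a positive multiple of

$$W:=\frac{t_1^2+t_2^2+t_3^2}{(t_1t_2t_3)^2}.$$

For $\{i,j,l\}=\{1,2,3\}$, this function satisfies

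$$t_i^2W=2\Big(\frac1{t_j^2}+\frac1{t_l^2}+\frac1{t_jt_l}\Big).\tag{2.5}$$

**Lemma 2.3**
*For every $z_0\in D$, the vectors $\big(\partial^\mu_{z_1}c_n(z_0,\mathbf z)\big)_{|\mu|\le2}$, where $n\in\{2,3\}$ and $(z_0,\mathbf z)\in D^n_{\ne}$, span $\mathbb R^{\binom{d+2}2}$.*

**Proof**
Otherwise there is a non-zero operator $Q$ with constant coefficients and exact order $k\le2$ such that $R_n:=Q_{z_1}c_n(z_0,z_0+\cdot)$ vanishes off the diagonals for $n=2,3$. Let $Q_k$ be its principal symbol. By Proposition 2.2, $R_n$ has symbol $Q_k(i\xi_1)w_n$ at order $2n-2-k$. Choose $e\neq0$ with $Q_k(e)\ne0$.

For $n=2$, (2.4) says that $t^{k-2}$ has vanishing third derivative. Hence $k=2$.

For $n=3$, it then says that $\Pi_3(t_1^2W)=0$. By (2.5), this function equals $2\Pi_3(t_2^{-1}t_3^{-1})$, which has a pole of order seven along $t_2=0$. This is a contradiction. □

Spanning conditions of this kind are used for inverse problems with interior data in [1]. Here the condition holds automatically.

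## 3 A Reconstruction Formula for the Diffusion Coefficient

### 3.1 Identifiability

Let $\theta:=((\alpha_\mu)_\mu,\nu)$. A *candidate* $\theta'=((\alpha'_\mu)_\mu,\nu')$ is any family of real functions of the same shape. No positivity is required. A candidate defines an operator $A'^*=\sum\alpha'_\mu\partial^\mu$ with a symmetric principal matrix $a'$. On $D^n_{\ne}$, put

$$\mathcal T_n\theta':=\sum_iA'^*_{z_i}c_n+\mathbb 1_{\{n=1\}}\nu' .$$

By (1.2), $\mathcal T_n\theta=0$.

**Theorem 3.1**
*Let $\alpha'_\mu\in C^6(D)$ and $\mathcal T_2\theta'=\mathcal T_3\theta'=0$. Then $a'=\lambda a$ on $D$ for a constant $\lambda$.*

*In particular, suppose that two models satisfy Assumptions 1.1 and 1.2 and that their snapshots have the same law. Then $a'=\lambda a$ and $q_2'=\lambda q_2$ on $D$ for some $\lambda>0$.*

**Proof**
Fix $z_0$ and let $R_n$ be the distribution $\sum_iA'^*_{z_i}c_n$ at $z=z_0$, as a function of $y$. Then (2.4) applies to $R_n$.

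1. At order $0$, the symbol of $R_2$ is a non-zero multiple of $\xi^\top a'(z_0)\xi/|\xi|_a^2$. By (2.4), all third derivatives of this ratio vanish. It is homogeneous of degree zero and even, so it is constant. Therefore $a'=fa$ with $f\in C^6(D)$.

2. Subtract $f(z_0)\theta$ from $\theta'$, so that $f(z_0)=0$. Suppose that $e:=\nabla f(z_0)\ne0$. The second-order term in $z_1$ vanishes at $z=z_0$. If $v$ denotes the first-order coefficient of $A'^*$, the first-order terms add up to

$$v(z_0)\cdot\nabla_z+\sum_{j=2,3}\big(v(z_0+y_j)-v(z_0)\big)\cdot\nabla_{y_j}.$$

Proposition 2.2 and (2.2) thus give

$$R_3-\tfrac12\sum_{j=2,3}(e\cdot y_j)\,\nabla_{y_j}^\top a(z_0)\nabla_{y_j}U_0\in O_4 .$$

So at order $3$, the symbol of $R_3$ is a non-zero multiple of $\sum_{j=2,3}e\cdot\nabla_{\xi_j}(|\xi_j|_a^2w_3)$. By (2.5), at collinear frequencies it is a non-zero multiple of

$$\partial_2(t_2^2W)+\partial_3(t_3^2W)=\frac8{t_1^3}-\frac2{t_1t_2t_3}.$$

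The first term is annihilated by $\partial_2-\partial_3$. The second has the singular part $2t_2^{-1}t_3^{-2}$ along $t_2=0$, so its image under $\Pi_3$ has a pole of order seven. This contradicts (2.4). Hence $\nabla f=0$ on $D$.

3. Two models with the same snapshot law have the same $c_n$ on $D^n$, so the first assertion applies. The formula for $w_2$ then gives $q_2'=\lambda q_2$. □

Knowledge of the birth rate at a single point therefore fixes $a$ on all of $D$.

### 3.2 A Linear Formula

A rate of convergence requires a quantitative form of Theorem 3.1. By Remark 1.3, we cannot obtain it by solving for the whole of $\theta$. We isolate the functional that we need instead.

For estimation, moments are more convenient than cumulants. On $D^n_{\ne}$, put

$$\mathcal M_n\theta'(\mathbf z):=\sum_i\big[A'^*_{z_i}m_n(\mathbf z)+\nu'(z_i)\,m_{n-1}(\mathbf z^{-i})\big].$$

By (1.1),

$$\mathcal M_n\theta'(\mathbf z)=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\mathcal T_{|I|}\theta'(\mathbf z_I)\,m_{n-|I|}(\mathbf z_{I^c}).\tag{3.1}$$

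Both sides involve only the values of $\theta'$ at $z_1,\dots,z_n$. Fix a matrix entry $(i,j)$ and define

$$\Lambda(\theta'):=a'_{ij}(x)-\vartheta_{ij}\operatorname{tr}a'(x_*).$$

**Proposition 3.2**
*There are $C^r$ functions $H_n$ and $G_{n,x'}$, for $n\le3$ and $x'\in\{x,x_*\}$, such that every continuous candidate satisfies*

$$\Lambda(\theta')=\sum_{n=1}^3\Big[\int H_n\,\mathcal M_n\theta'\,d\mathbf z+\sum_{x'\in\{x,x_*\}}\int G_{n,x'}(\mathbf z)\,\mathcal M_n\theta'(x',\mathbf z)\,d\mathbf z\Big].\tag{3.2}$$

*The sets $\operatorname{supp}H_n$ and $\{x'\}\times\operatorname{supp}G_{n,x'}$ are compact in $D^n_{\ne}$. For $n=1$, $G_{1,x'}$ is a constant and there is no integration.*

**Proof**

1. *Choice of points.* Let $\mathbf y=(y_1,\dots,y_k)$ consist of distinct points of $D\setminus\{x,x_*\}$. Call a tuple of at most three distinct points among $x,x_*,y_1,\dots,y_k$ *allowed* if it does not contain both $x$ and $x_*$. The equations $\mathcal M_n\theta'(\mathbf z)=0$ for allowed $\mathbf z$ form a finite linear system in the values of $\theta'$ at these points. Its matrix $M_k(\mathbf y)$ is a $C^r$ function of $\mathbf y$.

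   On an open dense subset of $D^k$, the ranks of $M_k$ and of $M_k$ with the additional row $\Lambda$ are locally constant. By Baire's theorem in $D^{\mathbb N}$, there is a dense sequence $(y_l)$ all of whose initial segments lie in these subsets. Put $Y:=\{x,x_*,y_1,y_2,\dots\}$.

2. *Every solution on $Y$ is regular.* Let $\theta'$ be an arbitrary function on $Y$ which solves all allowed equations. By (3.1), it also solves $\mathcal T_n\theta'(\mathbf z)=0$ for allowed $\mathbf z$.

   Fix $z_0\in D$. By Lemma 2.3 and continuity, we can choose tuples $\mathbf z^1,\mathbf z^2,\dots$ from the points $y_l\ne z_0$ whose vectors form a basis. For $z\in Y$ near $z_0$, the equations at $(z,\mathbf z^1),(z,\mathbf z^2),\dots$ can be solved for $\alpha'(z)$. They show that $\alpha'$ agrees on $Y$, near $z_0$, with a $C^r$ function.

   Since $Y$ is dense, these local functions define a $C^r$ extension of $\alpha'$ to $D$. By continuity it satisfies $\mathcal T_2\theta'=\mathcal T_3\theta'=0$. Theorem 3.1 gives $\Lambda(\theta')=0$.

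3. *Finitely many equations suffice.* The rows of the systems and $\Lambda$ are finitely supported vectors. The algebraic dual of the space of such vectors consists of all functions $\theta'$ on $Y$. By step 2, every element of the dual which annihilates the rows also annihilates $\Lambda$. Hence $\Lambda$ lies in the row space of $M_k(y_1,\dots,y_k)$ for some $k$.

4. *Smoothing.* Both ranks are locally constant. So $\Lambda$ is a combination of the rows of $M_k(\mathbf y)$ for all $\mathbf y$ near $(y_1,\dots,y_k)$. By Cramer's rule, the coefficients can be chosen as $C^r$ functions of $\mathbf y$. Integrating this identity against a smooth probability density with small support gives (3.2). □

The functions $H_n$ and $G_{n,x'}$ depend on the unknown model. They enter the proof below, but not the estimator.

## 4 Non-Parametric Estimation from Undated Snapshots

### 4.1 Construction of the Estimator

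Let $\hat m_n$ be the empirical factorial moment measure. Thus $\hat m_n(F)$ is the average, over the $N$ snapshots, of the sum of $F$ over all ordered $n$-tuples of different particles. Set $\hat m_0=1$.

For a candidate $\theta'$, let $A'g=\sum_\mu(-\partial)^\mu(\alpha'_\mu g)$. For $F\in C_c^2(D^n_{\ne})$, put

$$\widehat{\mathcal M}(\theta',F):=\sum_{i=1}^n\Big[\hat m_n(A'_{z_i}F)+\hat m_{n-1}\Big(\int\nu'(z_i)F\,dz_i\Big)\Big].$$

Its expectation is $\int F\,\mathcal M_n\theta'$, which vanishes for $\theta'=\theta$. This is a stationarity condition of the type used by Hansen and Scheinkman [11].

Choose $K\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lfloor r\rfloor$, and put $K_h=h^{-d}K(\cdot/h)$. Let $\mathcal F_h$ consist of all functions with compact support in some $D^n_{\ne}$, $n\le3$, which have one of the forms

$$H(z_1,\dots,z_n)\qquad\text{or}\qquad K_h(z_1-x')\,G(z_2,\dots,z_n),$$

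where $\|H\|_{C^r}\le1$, $\|G\|_{C^r}\le1$ and $x'\in\{x,x_*\}$.

**Definition 4.1 (Estimator for the Normalised Diffusion Matrix)**
*Let $\hat\theta$ minimise the convex contrast*

$$\Gamma(\theta'):=\sup_{F\in\mathcal F_h}\big|\widehat{\mathcal M}(\theta',F)\big|+h^r\|\theta'\|_{C^r(\overline D)}$$

*over all candidates with $\operatorname{tr}a'(x_*)=1$. The estimator is $\hat\vartheta_N:=\hat a(x)$.* ◊

A measurable minimiser exists because $\Gamma$ is lower semicontinuous on $C^2(\overline D)$ and has compact sublevel sets there. The estimator does not use the order of the snapshots.

### 4.2 Rate of Convergence

**Theorem 4.2**
*Grant Assumptions 1.1 and 1.2.*

1. *For independent snapshots and $h=N^{-1/(2r+d+4)}$,*
$$|\hat\vartheta_N-\vartheta|=\mathcal O_{\mathbf P}\big(N^{-\frac r{2r+d+4}}\big).$$
2. *Suppose that the snapshots come from one stationary trajectory, at deterministic times whose gaps are at least some fixed $\Delta>0$. Then the same holds with $N/\log N$ in place of $N$, both in $h$ and in the rate. Neither the times nor $\Delta$ need be known.*

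**Proof**

1. *Stochastic error.* Let $\Xi$ be the supremum of $|\widehat{\mathcal M}(\theta',F)-\int F\mathcal M_n\theta'|$ over $\|\theta'\|_{C^r}\le1$ and $F\in\mathcal F_h$. Every function to which some $\hat m_j-m_j$ is applied here vanishes outside $D^j$ and has the form

   $$g^{-d-2}\,\Psi\big((z_1-x')/g,z_2,\dots,z_j\big),\qquad g\in\{1,h\}.$$

   The function $\Psi$ is supported in a fixed cube and bounded in $C^{2d+5}$. Its Fourier coefficients on a larger cube therefore satisfy $\sum_k(1+|k|)^{4d+10}|\Psi_k|^2\le C$.

   Let $e_k$ be the corresponding exponentials, multiplied by the indicator of $B\times D^{j-1}$, where $B=\{z\in D:|z-x'|\le Cg\}$. By the Cauchy–Schwarz inequality,

   $$\Xi^2\le C\sum_{j,x',g}g^{-2d-4}\sum_k(1+|k|)^{-4d-10}\,|(\hat m_j-m_j)(e_k)|^2 .$$

   One snapshot $\eta$ contributes at most $\eta(B)\eta(D)^2$ in modulus to $N\hat m_j(e_k)$. By Lemma 2.1,

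   $$\mathbf E\big[\eta(B)^2\eta(D)^4\big]\le C\sum_{n\le6}m_n(B\times D^{n-1})\le Cg^d .$$

   For independent snapshots we obtain $\mathbf E\,\Xi^2\le CN^{-1}h^{-d-4}=Ch^{2r}$.

2. *Dependent snapshots.* The families that immigrate after time $0$ are independent of $\eta_0$. They make up all of $\eta_t$, except on an event of probability at most $Ce^{-ct}$. By Hölder's inequality, the contributions to $\hat m_j(e_k)$ have covariances at lag $t$ bounded by $C\min(g^d,e^{-ct/4})$. Their sum over all lags is at most $Cg^d\log(e/g)$. With the modified bandwidth, $\mathbf E\,\Xi^2\le Ch^{2r}$ holds again.

3. *The contrast.* The candidate $\theta_*=\theta/\operatorname{tr}a(x_*)$ satisfies $\mathcal M_n\theta_*=0$. Hence

   $$\Gamma(\hat\theta)\le\Gamma(\theta_*)\le\|\theta_*\|_{C^r}(\Xi+h^r)=\mathcal O_{\mathbf P}(h^r).$$

   It follows that $\|\hat\theta\|_{C^r}=\mathcal O_{\mathbf P}(1)$ and

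   $$\sup_{F\in\mathcal F_h}\Big|\int F\,\mathcal M_n\hat\theta\Big|\le\Gamma(\hat\theta)+\Xi\,\|\hat\theta\|_{C^r}=\mathcal O_{\mathbf P}(h^r).\tag{4.1}$$

4. *Conclusion.* Apply (3.2) to $\hat\theta$, for which $\Lambda(\hat\theta)=(\hat\vartheta_N-\vartheta)_{ij}$. By Lemma 2.1, the $C^r$ norm of $\mathcal M_n\hat\theta$ on a compact subset of $D^n_{\ne}$ is at most $C\|\hat\theta\|_{C^r}$. Replacing evaluation at $x'$ by integration against $K_h(\cdot-x')$ therefore costs $\mathcal O_{\mathbf P}(h^r)$. For small $h$, each resulting test function is a fixed multiple of an element of $\mathcal F_h$. Now (4.1) proves the theorem. □

### 4.3 Optimality of the Exponent

**Theorem 4.3**
*Let $\gamma>r/(2r+d+4)$, and let $\tilde\vartheta_N$ be any sequence of estimators based on $N$ independent snapshots. Then there is a model satisfying Assumptions 1.1 and 1.2 in which $|\tilde\vartheta_N-\vartheta|$ is not $\mathcal O_{\mathbf P}(N^{-\gamma})$. This remains true if the snapshots cover all of $\mathbb R^d$.*

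The proof needs a lemma and a proposition. We write $d_H$ for the Hellinger distance. Fix an even function $\chi\in C_c^\infty(\mathbb R^d)$ with $\int\chi=0$ and $\chi=1$ near $0$, and put $\chi_h=\chi((\cdot-x)/h)$.

We begin with a single family. One ancestor starts at $z$, the rates are $q_0=2$ and $q_2=1$, and the motion has generator $\frac12(1+\varepsilon\chi_h)\nabla^2$. At time $T\le1$, a particle at $y$ is retained with probability $\pi(1+\varepsilon\chi_h(y))$, where $\pi\in(0,1)$ is a constant. Let $Q_z^\varepsilon$ be the law of the retained configuration.

**Lemma 4.4**
*For every $L\in\mathbb N$ there is a constant $C$ such that, for small $h$ and $0\le\varepsilon\le h^2$,*

$$d_H^2(Q_z^\varepsilon,Q_z^0)\le2\varepsilon^2I_z+C\varepsilon^4h^{-4}+CT^L,\qquad\text{where}\quad\int I_z\,dz\le CT^{-2}h^{d+4}\log^5(1/h).$$

**Proof**
The law of the genealogical tree does not depend on $\varepsilon$. The tree has more than $L$ births and deaths with probability at most $CT^L$. We work on the complementary event and let all constants depend on $L$.

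Time measured backwards from $T$ is called *age*. Let $u\le s$ be the ages of the two most recent events, where a missing event is given age $T$. We reveal the whole tree **except for $u$**, together with the set $J$ of retained leaves and their positions $Y_J$. This can only increase $d_H$.

**1. Reduction to the score.** Cut the edges into at most $Ch^{-2}$ steps of duration at most $h^2$. After rescaling, each step has duration $t\le1$ and generator $\frac12(1+\varepsilon\chi)\nabla^2$.

Let $\varphi_t$ be the Gaussian density with covariance $tI$. Levi's series [5, Chapter 1] for the transition density $p_t^\varepsilon$ is built from the kernels

$$\varphi_{(1+\varepsilon\chi(y'))t}(y'-y)\qquad\text{and}\qquad\tfrac\varepsilon2\big(\chi(y)-\chi(y')\big)\nabla_y^2\,\varphi_{(1+\varepsilon\chi(y'))t}(y'-y).$$

For complex $\varepsilon$ in a fixed small disc, these are bounded by $C\varphi_{3t/2}$ and $Ct^{-1/2}\varphi_{3t/2}$. So $p_t^\varepsilon$ is holomorphic in $\varepsilon$ and bounded by $C\varphi_{3t/2}$. Also, $\int\varphi_{3t/2}^2/\varphi_t$ is a finite constant.

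By Cauchy's estimates, the likelihood ratio of step $j$ is therefore $1+\varepsilon l_j+\varepsilon^2l'_j$. Here $l_j$ and $l_j'$ are conditionally centred and have bounded conditional second moments. The same is true for each retention decision.

Let $\mathcal L_j$ be the product of the first $j$ factors. Then $\|\mathcal L_j-1\|_2^2\le C\varepsilon^2h^{-2}$. The martingale $\mathcal L_j-1-\varepsilon\sum_{i\le j}l_i$ has the increments $\varepsilon l_j(\mathcal L_{j-1}-1)+\varepsilon^2l_j'\mathcal L_{j-1}$, so its squared norm is at most $C\varepsilon^4h^{-4}$. Conditioning on the revealed data proves the first inequality, where $I_z$ is the second moment of their score at $\varepsilon=0$.

The score is linear in $\chi_h$, and the model at $\varepsilon=0$ is translation invariant. By Plancherel's theorem,

$$\int I_z\,dz=(2\pi)^{-d}\int|\hat\chi_h(k)|^2I(k)\,dk ,$$

where $I(k)$ is the corresponding second moment with $e^{ik\cdot y}$ in place of $\chi_h(y)$. Since $|\hat\chi(k)|\le C|k|^2$, it suffices to show that

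$$I(k)\le CT^{-2}|k|^{-4}\log^5(2+|k|^2).\tag{4.2}$$

**2. Insertions into a Gaussian tree.** Fix the tree and $J$, and delete the extinct branches. Let $X_p$ be the Brownian position at a point $p$ of the tree. For a linear functional of $F=F(Y_J)$, let $\|\cdot\|_u$ be its norm on $L^2$ of the law of $Y_J$ given $u$. Let $\|\cdot\|$ be the same norm with $u$ integrated out.

If $p$ has age $t$ and $Q$ is a polynomial of degree at most two in the Gaussian field, then

$$\big\|F\mapsto\mathbf E[e^{ik\cdot X_p}QF]\big\|_u\le C\|Q\|_2\,e^{-c|k|^2\min(t,T-t)} .\tag{4.3}$$

To see this, consider the tent function on the tree with height one at $p$ and radius $\min(t,T-t)$. It vanishes at the root and at all leaves, and its Cameron–Martin energy is at most $C/\min(t,T-t)$. So given $Y_J$, the variable $k\cdot X_p$ has variance $\lambda^2\ge c|k|^2\min(t,T-t)$. Expanding in its first three Hermite polynomials gives

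$$\big|\mathbf E[e^{ik\cdot X_p}Q\mid Y_J]\big|\le(1+\lambda+\lambda^2)\,e^{-\lambda^2/2}\,\mathbf E[Q^2\mid Y_J]^{1/2},$$

which proves (4.3).

The expectation $\mathbf EF$ is a composition of heat kernels along the edges. Let $B_p$, $D_p^+$ and $D_p^-$ be the functionals obtained by inserting at $p$ the operators

$$g\mapsto e^{ik\cdot y}g,\qquad g\mapsto\tfrac12e^{ik\cdot y}\nabla^2g,\qquad g\mapsto\tfrac12\nabla^2(e^{ik\cdot y}g),$$

respectively. Gaussian integration by parts puts each of them in the form (4.3):

- For $B_p$, we have $Q=1$.
- For $D_p^+$, shift the descendants of $p$ linearly in time. This gives $\|Q\|_2\le C/t$.
- For $D_p^-$, shift along a stretch of length $l$ of the same edge which precedes $p$. This gives $\|Q\|_2\le C/l$.

Along an edge parametrised by age, the heat equation gives $\frac d{dt}B_t=D_t^+-D_t^-$. Hence

$$B_{t_0}+\int_{t_0}^{t_1}D_t^+\,dt=B_{t_1}+\int_{t_0}^{t_1}D_t^-\,dt .\tag{4.4}$$

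We index points on the edge ending in leaf $i$ by $(i,t)$. By Duhamel's formula and differentiation of the retention probabilities, the score given $u$ represents the functional

$$\mathcal S_u=\int_{\rm tree}D_p^+\,dp+\sum_{\text{leaves }i}B_{i,0}-\frac1{1-\pi}\sum_{i\notin J}B_{i,0}.\tag{4.5}$$

**3. A bound for known $u$.** Apply (4.4) on $[0,u/2]$ to every leaf. By (4.3), the resulting terms $B_{i,u/2}$ and $\int_0^{u/2}D^-_{i,t}\,dt$ have norms at most $C/(1+|k|^2u)$. So does the last sum in (4.5), because for $i\notin J$ each coordinate of leaf $i$ has conditional variance at least $u$. The remaining integral of $D_p^+$ has norm at most $C\int_{u/2}^Te^{-c|k|^2\min(t,T-t)}\,dt/t$. Together,

$$\|\mathcal S_u\|_u\le C\,\frac{\log(2T/u)}{1+|k|^2u}.\tag{4.6}$$

**4. Integrating out $u$.** We claim that, given the revealed part of the tree and $J$, the score has $L^2$ norm at most

$$\frac{C\ell_s^2}{1+|k|^2s},\qquad\ell_s:=\log(2T/s)+\log(2+|k|^2).\tag{4.7}$$

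If there is no event, this is (4.6). Otherwise $u$ has a conditional density $\rho(u)\propto e^{\pm3u}$ on $(0,s)$, and we must bound $\|\int\rho\,\mathcal S_u\,du\|$.

Suppose first that the last event is not a birth with both children in $J$. Then the law of $Y_J$ does not depend on $u$. The triangle inequality, $\rho\le C/s$ and (4.6) give (4.7).

Now suppose that the last event produces the retained leaves $1$ and $2$. For any functionals $\mathcal E_u$, the Cauchy–Schwarz inequality gives

$$\Big\|\int\rho\,\mathcal E_u\,du\Big\|^2\le\int\rho\,\|\mathcal E_u\|_u^2\,du .\tag{4.8}$$

With (4.6), this settles the case $|k|^2s\le1$. Let $|k|^2s>1$. Choose a smooth $\phi$ with values in $[0,1]$ such that $\phi=1$ on $[0,s/4]$, $\phi=0$ on $[s/2,s]$ and $|\phi'|\le C/s$. Put $\psi=\rho\phi$. The part with weight $\rho-\psi$ is again bounded by (4.6) and (4.8).

For $u\le s/2$, apply (4.4) to the two children on $[0,u]$, to their parent on $[u,s/2]$, and to the other leaves on $[0,s/2]$. Let $B^*_u$ be the functional $B$ at the branching point. The children produce two copies of it, and the parent edge uses one. What remains near the branching point is

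$$\mathcal R_u:=B_u^*+\sum_{i=1,2}\int_0^uD^-_{i,t}\,dt .$$

All other edges involved extend at least to age $s$. As in step 3, we obtain $\|\mathcal S_u-\mathcal R_u\|_u\le C/(|k|^2s)$.

It remains to bound $\int\psi\,\mathcal R_u\,du$. For $t\le u$, write $B_{i,t}(u)=\mathbf E\,\Psi(X_{1,t},X_{2,t})$. Here $\Psi$ is $e^{ik\cdot y_i}$ times the heat flow of $F$ over time $t$ in the two children, and its dependence on the other leaves is suppressed. Given the parent's position at age $s/2$, the two arguments have variances $s/2-t$ and covariance $s/2-u$. Hence

$$\partial_uB_{i,t}=-\mathbf E[\nabla_1\cdot\nabla_2\Psi],\qquad D^-_{i,t}=\tfrac12\partial_uB_{i,t}+\mathcal G_{i,t},$$

where $\mathcal G_{i,t}:=\frac12\mathbf E[\nabla_i\cdot(\nabla_1+\nabla_2)\Psi]$.

Integrate by parts in $u\in[t,s/2]$. Each child gives the boundary term $-\frac12\psi(t)B_t^*$. After integration in $t$, these two terms cancel $\int\psi B^*_u\,du$ exactly. Thus

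$$\int\psi\,\mathcal R_u\,du=\sum_{i=1,2}\int du\int_0^u\Big[\psi(u)\,\mathcal G_{i,t}-\tfrac12\psi'(u)\,B_{i,t}\Big]dt .$$

In $\mathcal G_{i,t}$, integrate $\nabla_i$ by parts on the child's edge and $\nabla_1+\nabla_2$ on the parent's edge. This gives the form (4.3) with $\|Q\|_2\le C(s(u-t))^{-1/2}$. Also, $|\psi'|\le C\rho/s$. The last display therefore equals $\int\rho\,\mathcal E_u\,du$ with

$$\|\mathcal E_u\|_u\le C\int_0^u\frac{e^{-c|k|^2t}}{\sqrt{s(u-t)}}\,dt\le C\,\frac{\sqrt{u/s}}{1+|k|^2u}.$$

By (4.8), its squared norm is at most $C\log(1+|k|^2s)/(|k|^2s)^2$. This proves (4.7).

**5. Integrating out $s$.** For $t<T$, the event $s\le t$ requires two events within time $t$. So its probability is at most $C(t/T)^2$ for all $t\le T$. The bound (4.7) decreases in $s$, and therefore

$$I(k)\le\frac C{T^2}\int_0^T\frac{\ell_s^4\,s}{(1+|k|^2s)^2}\,ds .$$

This gives (4.2). □

We now turn the thinned processes into models of our class. Call $f\in C^r(\mathbb R^d)$ *admissible* if $f-1$ has compact support, $f(x_*)=1$ and $|f-1|+|\nabla^2f|<\frac12$. Fix a non-zero smooth function $\nu_0\ge0$ with compact support which vanishes near $x$. Consider the two models

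$$\begin{aligned}(f):&\quad a=fI,\quad b=0,\quad q_2=1,\quad q_0=2,\quad\nu=\nu_0;\\ [f]:&\quad a=fI,\quad b=\nabla f,\quad q_2=\tfrac f2,\quad q_0=1+\tfrac f2-\tfrac12\nabla^2f,\quad\nu=\tfrac f2\nu_0 .\end{aligned}$$

In model $[f]$, we have $Ag=\frac12\nabla^2(fg)-g$ and $A^*=\frac f2\nabla^2-1$.

The generating function of one family, minus one, solves $\partial_tv=Av+q_2v^2$. The substitution $w=fv/2$ turns this equation for $[f]$ into the equation for $(f)$, and it matches the immigration terms. This is a particle version of the $h$-transform in [4]. Let $\mathrm{Th}_f$ denote independent thinning with retention probability $f/2$. Then the transition kernels and invariant laws satisfy

$$\mathbf P_t^{(f)}\,\mathrm{Th}_f=\mathrm{Th}_f\,\mathbf P_t^{[f]},\qquad m^{[f]}=m^{(f)}\,\mathrm{Th}_f .\tag{4.9}$$

The two expectation semigroups are conjugate by $f$. So model $[f]$ satisfies Assumptions 1.1 and 1.2, and its target is $\vartheta=f(x)I/d$.

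**Proposition 4.5**
*Let $f_0$ be admissible and constant near $x$, and let $\delta>0$. For all sufficiently small $h$ and $0\le\varepsilon\le h^r$, the function $f_1=f_0(1+\varepsilon\chi_h)$ satisfies*

$$d_H^2\big(m^{[f_0]},m^{[f_1]}\big)\le h^{2r+d+4-\delta}.$$

**Proof**
Put $T_0=h^{\delta/5}$ and $\mu_j:=m^{(f_0)}\mathbf P^{(f_1)}_{jT_0}\mathrm{Th}_{f_1}$. For $j=1,2$, we compare $\mu_j$ with $m^{[f_0]}=m^{(f_0)}\mathbf P^{(f_0)}_{jT_0}\mathrm{Th}_{f_0}$. Given the initial configuration, the families are independent, so the squared distance is bounded by the sum over families.

Choose $\varrho>0$ such that $f_0$ is constant and $\nu_0=0$ on $B(x,\varrho)\subset D$. The probability that a member of a given family travels a fixed distance within time $2T_0$ is smaller than any power of $h$. Up to errors of this size, the following holds:

- Families of immigrants, and of ancestors outside $B(x,\varrho/2)$, never meet the support of $\chi_h$. They have the same law in both models.
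- For ancestors in $B(x,\varrho/2)$, we may replace $f_0$ by the constant $f_0(x)$. After a fixed rescaling of space, Lemma 4.4 applies.

The intensity of $m^{(f_0)}$ has finite mass, and it is bounded on $D$ by (4.9) and Lemma 2.1. Choose $L$ with $L\delta/5\ge2r+d+4$. We obtain

$$d_H\big(\mu_j,m^{[f_0]}\big)\le C\,T_0^{-1}h^{r+2+d/2}\log^{5/2}(1/h),\qquad j=1,2 .$$

By (4.9), $\mu_{j+1}=\mu_j\mathbf P^{[f_1]}_{T_0}$. Hence $d_H(\mu_j,\mu_{j+1})\le d_H(\mu_1,\mu_2)$ for every $j\ge1$. Extinction of the initial particles gives $d_H^2(\mu_j,m^{[f_1]})\le Ce^{-jT_0}$. Summing over $j\le CT_0^{-1}\log(1/h)$ yields

$$d_H^2\big(m^{[f_0]},m^{[f_1]}\big)\le C\,T_0^{-4}h^{2r+d+4}\log^7(1/h).$$

For small $h$, this is at most $h^{2r+d+4-\delta}$. □

**Proof (of Theorem 4.3)**
Choose $\delta\in(0,1)$ with $r<\gamma(2r+d+4-2\delta)$. For $\omega\in\{0,1\}^{\mathbb N}$, put

$$f_\omega:=\prod_{j\ge1}\big(1+\omega_j2^{-j}h_j^r\chi_{h_j}\big),\qquad N_j:=\big\lfloor h_j^{-(2r+d+4-2\delta)}\big\rfloor .$$

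The product converges in $C^r$, and every partial product is constant near $x$. Choose $h_j\downarrow0$ inductively, so fast that:

- all $f_\omega$ are admissible;
- Proposition 4.5 applies with $h=h_j$ to each of the finitely many products of the first $j-1$ factors;
- $N_j^{1/2}\sum_{i>j}h_i^r\to0$ and $2^{-j}h_j^rN_j^\gamma\to\infty$.

The invariant laws belonging to the partial products converge weakly to $m^{[f_\omega]}$. Indeed, the genealogy in model $(f)$ does not depend on $f$, and solutions of the stochastic differential equation depend continuously on $f$. Moreover, $d_H$ is weakly lower semicontinuous. So if $\omega$ and $\omega'$ differ only in coordinate $j$, then

$$N_j^{1/2}\,d_H\big(m^{[f_\omega]},m^{[f_{\omega'}]}\big)\le h_j^{\delta/2}+2N_j^{1/2}\sum_{i>j}h_i^r\longrightarrow0,$$

uniformly in $\omega$. On the other hand, $|f_\omega(x)-f_{\omega'}(x)|\ge2^{-j}h_j^r$.

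Apply Le Cam's two-point bound [20, Chapter 2] and average over $\omega$ with the fair coin measure. For some $c>0$, this gives

$$\liminf_{j\to\infty}\int\mathbf P_\omega\big(|\tilde\vartheta_{N_j}-\vartheta_\omega|\ge c\,2^{-j}h_j^r\big)\,d\omega\ge\tfrac12 .$$

If the error were $\mathcal O_{\mathbf P}(N^{-\gamma})$ for every $\omega$, the integrand would tend to zero pointwise. This contradicts dominated convergence. □

**Remark 4.6**

1. By Theorems 4.2 and 4.3, $r/(2r+d+4)$ is the largest exponent that one estimator can achieve in every model of the class. The constant in Theorem 4.2 depends on the model, and logarithmic improvements are not excluded.
2. The cancellation in step 4 of Lemma 4.4 uses that a birth produces exactly two children. We make no claim for larger litters, or for the scattered offspring of [2] and [9].
3. The condition $r>2d+7$ comes from the proofs and has not been optimised. ◊
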